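# Composing Interpretations in the λΠ-Calculus Modulo Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traversié's interpretations transfer proofs between theories of the λΠ-calculus modulo theory, taken without η. We ask whether the relation "has an interpretation in" is a preorder. We answer for plain theories, which extend the encoding of propositions and proofs by monomorphic constants and axioms, and possibly functional extensionality, with no further rewrite rules. The answer depends on which of proof irrelevance, functional extensionality and propositional extensionality the theories are required to prove. With all three, the relation is a preorder. With the two extensionality principles, it is transitive, and a theory interprets itself exactly when it proves proof irrelevance. In each of the six other cases, it contains every countable directed graph as an induced subgraph. We also show that, without additional axioms, the theory of natural numbers has no interpretation in the theory of integers, nor in itself.

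## 1 Introduction

The λΠ-calculus modulo theory [5] is the logical framework behind Dedukti. A library developed in one of its theories is often needed in another. For this purpose, Traversié [15] introduced *interpretations*. Each term $t$ is sent to a representative $t^*$, together with a witness $t^+$ that the representative lies in the intended part of the target. Once the user has supplied suitable terms for the constants of a theory $\mathbb S$, every theorem of $\mathbb S$ is carried to the target $\mathbb T$. We write $\mathbb S\preceq\mathbb T$ when such terms exist.

Embeddings come in chains, such as natural numbers, integers and reals. In first-order logic, relative interpretability [14] is reflexive and transitive. Identities and composites also exist for the theory morphisms that Traversié and Rabe [16] have since developed for the framework. An interpretation, however, turns one variable into two. The identity is therefore not an interpretation. Neither is the composite of two interpretations, which turns one variable into four. A proof can always be translated twice, but can some choice of parameters reach the last theory in one step? In other words, *is $\preceq$ a preorder?* To our knowledge, this question has not been considered. There is one sign of difficulty in [15], where the embedding of natural numbers into integers is obtained after assuming proof irrelevance.

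We draw on two lines of work. Logical relations were developed for logical frameworks by Rabe and Sojakova [11], and extended to rewriting in [16]. Anand and Morrisett [1] and Tabareau, Tanter and Sozeau [13] used relations that are graphs of isomorphisms, and we adapt this idea to compare two chains of interpretations. On the semantic side, Stefanova and Geuvers [12] modeled proofs by untyped λ-terms. Geuvers [6, 7] used such models to show that induction is not derivable in second-order dependent type theory. We combine them with tags on functions and propositions, in the manner of Boulier, Pédrot and Tabareau [3].

**Contribution.** We consider proof irrelevance (PI), functional extensionality (FE) and propositional extensionality (PE). A theory is *plain* when it has no user-defined rewrite rules and its user-defined constants, apart from FE, are monomorphic (Definition 1). As in [15], conversion does not include η. For each set $\mathcal B\subseteq\{\mathrm{PI},\mathrm{FE},\mathrm{PE}\}$, we describe $\preceq$ on the plain theories that prove $\mathcal B$.

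- If $\mathcal B$ contains all three principles, then $\preceq$ is a preorder.
- If $\mathcal B=\{\mathrm{FE},\mathrm{PE}\}$, then $\preceq$ is transitive but not reflexive.
- Otherwise, every countable directed graph, with or without loops, is an induced subgraph of $\preceq$.

In particular, assuming proof irrelevance does not make interpretations compose. We also show that any theory with prelude encoding that proves PE can be interpreted only in theories that prove PI. Finally, the main example of [15] does need an additional axiom: no choice of parameters, and no chain of intermediate theories, avoids it.

**Outline of the paper.** Section 2 recalls interpretations and computes their effect on the three principles. Section 3 proves the composition theorem. Section 4 builds models. Section 5 proves the universality and classification theorems, and ends with examples.

## 2 Theories and Interpretations

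In this section, we fix the notation and state the results of [15] that we use. We then interpret equality and the three principles.

### 2.1 Theories with Prelude Encoding

We use the standard typing rules of the framework [2, 15]. Conversion $\equiv$ is generated by β and the rewrite rules. In a theory, rewriting is confluent and preserves typing. The *prelude* is the following theory.

$$
\begin{array}{ll}
\mathit{Set}:\mathtt{TYPE} & o:\mathit{Set}\\
\mathit{El}:\mathit{Set}\to\mathtt{TYPE} & \mathit{Prf}:\mathit{El}\,o\to\mathtt{TYPE}\\
{\rightsquigarrow_d}:\Pi(a:\mathit{Set}).\,(\mathit{El}\,a\to\mathit{Set})\to\mathit{Set} & \mathit{El}\,(a\rightsquigarrow_d b)\hookrightarrow\Pi(x:\mathit{El}\,a).\,\mathit{El}\,(b\,x)\\
\pi:\Pi(a:\mathit{El}\,o).\,(\mathit{Prf}\,a\to\mathit{Set})\to\mathit{Set} & \mathit{El}\,(\pi\,a\,b)\hookrightarrow\Pi(x:\mathit{Prf}\,a).\,\mathit{El}\,(b\,x)\\
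\forall:\Pi(a:\mathit{Set}).\,(\mathit{El}\,a\to\mathit{El}\,o)\to\mathit{El}\,o & \mathit{Prf}\,(\forall\,a\,b)\hookrightarrow\Pi(x:\mathit{El}\,a).\,\mathit{Prf}\,(b\,x)\\
{\Rightarrow_d}:\Pi(a:\mathit{El}\,o).\,(\mathit{Prf}\,a\to\mathit{El}\,o)\to\mathit{El}\,o & \mathit{Prf}\,(a\Rightarrow_d b)\hookrightarrow\Pi(x:\mathit{Prf}\,a).\,\mathit{Prf}\,(b\,x)
\end{array}
$$

A *theory with prelude encoding* adds rewrite rules and user constants $c:A$ with $A:\mathtt{TYPE}$. All our theories are of this form.

An *object* is a term whose type has type $\mathtt{TYPE}$. Objects of type $\mathit{Set}$ are *sorts*, and objects of type $\mathit{El}\,o$ are *propositions*. A *sentence* is a closed proposition of the prelude.

A type is *small* if it is convertible to some $\mathit{El}\,A$ or $\mathit{Prf}\,P$. For a small type $X$, the last four constants provide a sort $(x:X)\rightsquigarrow B$ and a proposition $\forall(x:X).\,Q$. We often omit $\mathit{El}$ and $\mathit{Prf}$ in binders, and we write $X\rightsquigarrow B$ and $P\Rightarrow Q$ in the non-dependent cases. The symbols $\bot,\neg,\wedge,\vee,\Leftrightarrow,\exists$ have their usual impredicative definitions. A theory is *consistent* if it does not prove $\bot:=\forall(p:o).\,p$.

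**Telescopes.** A *telescope* [4] is a sequence $\Delta=(x_1:A_1,\dots,x_n:A_n)$ that extends a given context. A *tuple* $\bar u:\Delta$ is a sequence of terms of these types, with earlier components substituted in later types. If $\Theta=(y_1:B_1,\dots,y_m:B_m)$ is a telescope over $\bar x:\Delta$, then $\Pi(\bar x:\Delta).\,\Theta$ is the telescope whose $i$-th declaration is

$$f_i:\Pi(\bar x:\Delta).\,B_i[y_j\leftarrow f_j\,\bar x]_{j<i}.$$

Abstraction and application act componentwise, and satisfy the usual typing rules and β.

A telescope is *small* if all its types are small. It is a *subset* if it consists of one type $\mathit{El}\,A$ followed by zero or more types $\mathit{Prf}\,P$. If $\Delta$ is small and $\Theta$ is a subset, then $\Pi(\bar x:\Delta).\,\Theta$ is a subset. On a small telescope we have Leibniz equality:

$$\bar x=\bar y\ :=\ \forall(Q:\Delta\rightsquigarrow o).\ Q\,\bar x\Rightarrow Q\,\bar y.$$

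**The three principles.** Two of them are sentences:

$$
\mathrm{PI}:=\forall(p:o)(h,k:p).\ h=k,\qquad
\mathrm{PE}:=\forall(p,q:o).\ (p\Rightarrow q)\Rightarrow(q\Rightarrow p)\Rightarrow p=q.
$$

The first is the axiom assumed in the example of [15]. The principle FE consists of two axioms, one for $X=\mathit{El}\,a$ with $a:\mathit{Set}$, and one for $X=\mathit{Prf}\,a$ with $a:\mathit{El}\,o$:

$$\Pi a.\ \Pi(b:X\to\mathit{Set}).\ \mathit{Prf}\,\big(\forall(f,g:(x:X)\rightsquigarrow b\,x).\ (\forall(x:X).\ f\,x=g\,x)\Rightarrow f=g\big).$$

A theory is *extensional* if it proves PI, FE and PE.

**Lemma 1.** *Consider a theory that proves PI.*

1. *Let $\Delta$ be small, and let $\Xi$ be a telescope of types $\mathit{Prf}\,P$ over $\Delta$. For tuples of $(\Delta,\Xi)$, we have $(\bar x,\bar h)=(\bar y,\bar k)\Leftrightarrow\bar x=\bar y$.*
2. *Suppose that the theory also proves FE. Let $\Delta$ be small and let $\Theta$ be a subset over $\Delta$. For $\bar f,\bar g:\Pi(\bar x:\Delta).\,\Theta$, we have $\bar f=\bar g\Leftrightarrow\forall\bar x.\ \bar f\,\bar x=\bar g\,\bar x$.*

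*Proof.* The implications from left to right are instances of congruence. For the converse in item 1, it suffices to add one proof, of a proposition $P[\bar x]$. Assume $\bar x=\bar y$ and $Q\,\bar x\,h$. By PI, the predicate $\lambda\bar z.\ \forall(w:P[\bar z]).\ Q\,\bar z\,w$ holds at $\bar x$. It therefore holds at $\bar y$, which gives $Q\,\bar y\,k$. For item 2, repeated use of FE gives $f_1=g_1$, and item 1 applies. ∎

Under PI, two tuples of a subset are thus equal when their first components are. Taking $\Delta$ empty, any two tuples of proofs of the same telescope are equal.

**Definition 1 (Plain theory).** A theory is *plain* if it has no rewrite rules beyond the prelude, and its user constants can be listed so that each one either is an axiom of FE, or has a type convertible to $\mathit{Set}$, $\mathit{El}\,A$ or $\mathit{Prf}\,P$, written with the earlier constants.

The theories of natural numbers and integers of [15] are plain. The axioms of a plain theory may be of any order, and may speak about proofs.

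There are no variables for type families, so abstractions at the level of types are abbreviations, and we unfold them. The types of a plain theory are then generated by $\mathit{Set}$, $\mathit{El}\,t$, $\mathit{Prf}\,t$ and products. The *class* of a type is the symbol $\mathit{Set}$, $\mathit{El}$ or $\mathit{Prf}$ that follows its leading products. It is invariant under substitution and reduction, hence under conversion. The class of an object is the class of its type. Objects of class $\mathit{Prf}$ are called *proofs*.

### 2.2 Interpretations

The interpretation of [15] sends an object $t$ to the pair $I(t)=(t^*,t^+)$, and a type $A$ to the telescope $I(A)=(x^*:A^*,\ x^+:A^+\,x^*)$. A variable is sent to two variables, and a constant to two closed terms, its *parameters*. In telescope notation, the other clauses are

$$
I(t\,u)\equiv I(t)\,I(u),\qquad I(\lambda(x:A).\,t)\equiv\lambda(\bar x:I(A)).\,I(t),\qquad I(\Pi(x:A).\,B)\equiv\Pi(\bar x:I(A)).\,I(B).\tag{1}
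$$

The parameters of the prelude are fixed in [15, Section 3.2]. They give the following conversions, where $X$ is small.

$$
\begin{aligned}
I(\mathit{Set})&\equiv(a^*:\mathit{Set},\ a^+:\mathit{El}\,a^*\to\mathit{El}\,o)\\
I(\mathit{El}\,A)&\equiv(x^*:\mathit{El}\,A^*,\ x^+:\mathit{Prf}\,(A^+\,x^*))\\
I(\mathit{Prf}\,P)&\equiv(h^*:\mathit{Prf}\,P^*,\ h^+:\mathit{Prf}\,P^*)\\
I(o)&\equiv(o,\ \lambda z.\ z\Rightarrow z)\\
I((x:X)\rightsquigarrow B)&\equiv\big((\bar x:I(X))\rightsquigarrow B^*,\ \ \lambda f.\ \forall(\bar x:I(X)).\ B^+\,(f\,\bar x)\big)\\
I(\forall(x:X).\,P)&\equiv\big(\forall(\bar x:I(X)).\ P^*,\ \ \lambda h.\,h\big)
\end{aligned}\tag{2}
$$

**Definition 2 (Interpretability [15]).** We write $\mathbb S\preceq\mathbb T$ if there are parameters $I(c):I(A)$ in $\mathbb T$ for the user constants $c:A$ of $\mathbb S$, such that $I(\ell)\equiv I(r)$ for every rewrite rule $\ell\hookrightarrow r$ of $\mathbb S$.

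In that case, $I$ commutes with substitution, preserves conversion, and sends a judgment $\Gamma\vdash t:A$ of $\mathbb S$ to $I(\Gamma)\vdash I(t):I(A)$ in $\mathbb T$ [15, Propositions 3 and 4, Theorem 1]. In particular, if $\mathbb S$ proves a sentence $\varphi$, then $\mathbb T$ proves $\varphi^*$. The sentence $\varphi^*$ does not depend on the user's parameters.

### 2.3 Interpretation of the Three Principles

**Lemma 2.** *Up to provable equivalence, $P\mapsto P^*$ commutes with $\bot,\neg,\Rightarrow,\wedge,\vee$. Moreover, we have*

$$(\exists(x:X).\,P)^*\Leftrightarrow\exists(\bar x:I(X)).\,P^*\qquad\text{and}\qquad(t=u)^*\Leftrightarrow I(t)=I(u).$$

*Proof.* Unfold the definitions with (2). The two sides differ in two ways. First, hypotheses are repeated, because $(P\Rightarrow Q)^*\equiv P^*\Rightarrow P^*\Rightarrow Q^*$. Second, the proposition $r$ or the predicate $Q$ bound by an impredicative definition comes with a witness of $r^*\Rightarrow r^*$, or of $\forall\bar z.\ Q^*\bar z\Rightarrow Q^*\bar z$. This witness always exists, and does not occur in the rest of the formula. ∎

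**Proposition 1.** *The prelude proves $\mathrm{PI}^*\Leftrightarrow\mathrm{PI}$ and $\mathrm{PE}^*\Leftrightarrow\mathrm{PE}\wedge\mathrm{PI}$. The axioms of FE have parameters in every theory that proves PI and FE.*

*Proof.* By Lemma 2, $\mathrm{PI}^*$ says that any two pairs of proofs of a proposition are equal. This is equivalent to PI. Both parameters of an axiom of FE have the same type, which is inhabited by Lemma 2 and Lemma 1(2).

The sentence $\mathrm{PE}^*$ says that $(p,v)=(q,w)$ whenever $p\Leftrightarrow q$, for all proofs $v$ of $p\Rightarrow p$ and $w$ of $q\Rightarrow q$. It implies PE, and it follows from PE and PI by Lemma 1.

It remains to derive PI from $\mathrm{PE}^*$. Let $h$ be a proof of $p$. We have $(p,\lambda x.\,x)=(p,\lambda x.\,h)$. The predicate

$$\lambda(z:o)(w:z\Rightarrow z).\ \forall(x:z).\ w\,x=x$$

holds at the first pair. It therefore holds at the second, that is $\forall(x:p).\ h=x$. ∎

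The first equivalence has an analogue for parametricity [9]. The second has the following consequence, for arbitrary theories with prelude encoding.

**Corollary 1.** *If $\mathbb S\preceq\mathbb T$ and $\mathbb S$ proves PE, then $\mathbb T$ proves PI.*

## 3 Composition of Interpretations

In this section, we show that a chain of interpretations from a plain theory to an extensional theory can be replaced by a single interpretation.

### 3.1 Chains of Interpretations

Consider a chain $\mathbb S=\mathbb T_0\preceq\dots\preceq\mathbb T_k=\mathbb U$ with $k\ge0$, and choose parameters for each step. Applying the interpretations in turn, componentwise, we obtain the *composite* $J$ of the chain. It sends objects to tuples and types to telescopes, both of length $2^k$. For $k=0$, it is the identity.

**Lemma 3.** *The composite $J$ has the following properties.*

1. *It preserves typing and conversion, commutes with substitution, and satisfies* (1).
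2. *The telescope $J(\mathit{El}\,A)$ is a subset.*
3. *The telescope $J(\mathit{Prf}\,P)$ consists of $2^k$ copies of $\mathit{Prf}\,J(P)_1$, where $J(P)_1$ is the first component of $J(P)$.*
4. *In the context $p:\mathit{El}\,o$, there is a tuple $\hat p:J(\mathit{El}\,o)$ whose first component is $p$.*

*Proof.* We proceed by induction on $k$, the case $k=0$ being immediate. By (1), an interpretation applied componentwise commutes with products of telescopes, and with abstraction and application of tuples. Together with the results recalled in Section 2.2, this gives item 1. Items 2 and 3 follow from the second and third lines of (2). For item 4, we interpret the previous tuple $\hat p$ and substitute $\lambda h.\,h$ for $p^+$. ∎

### 3.2 Comparison of Two Chains

**Intuition.** A chain represents a base sort by a carrier and several conditions, whereas one interpretation has room for a single condition. We take the dependent conjunction of the conditions. This changes the representation of every higher type, so we must show that the axioms remain provable. We do so by building a bijection between the two representations of each sort.

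**Formal definition.** We work in an extensional theory $\mathbb U$, and we drop the bars on tuples.

**Definition 3 (Correspondence).** A *correspondence* between subsets $\Delta$ and $\Delta'$ consists of a relation ${\sim}:\Delta\to\Delta'\to\mathit{El}\,o$, maps $f:\Delta\to\Delta'$ and $g:\Delta'\to\Delta$, and proofs of

$$\forall x\,x'.\ (x\sim x'\Leftrightarrow f\,x=x')\qquad\text{and}\qquad\forall x\,x'.\ (x\sim x'\Leftrightarrow x=g\,x').$$

These data form a telescope $\mathrm{Cor}(\Delta,\Delta')$, whose first component is the relation.

**Lemma 4 (Products).** *Let $(\sim,f,g)$ be a correspondence between $\Delta$ and $\Delta'$. Let $\Theta[x]$ and $\Theta'[x']$ be subsets over $x:\Delta$ and $x':\Delta'$. In the context $x,x',r:\mathit{Prf}\,(x\sim x')$, let $(\sim_{x,x',r},f_{x,x',r},g_{x,x',r})$ be a correspondence between $\Theta[x]$ and $\Theta'[x']$. Then*

$$F\approx F'\ :=\ \forall x\,x'\,r.\ \ F\,x\sim_{x,x',r}F'\,x'$$

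*is the relation of a correspondence between $\Pi(x:\Delta).\,\Theta$ and $\Pi(x':\Delta').\,\Theta'$.*

*The same holds with $\sim$ and $r$ omitted, when $\Delta$ and $\Delta'$ consist of types $\mathit{Prf}\,P$ and $f,g$ are any maps between them.*

*Proof.* Reflexivity of equality gives a proof $r_{x'}$ of $g\,x'\sim x'$. We define

$$\Phi\,F:=\lambda x'.\ f_{g\,x',\,x',\,r_{x'}}\,(F\,(g\,x')).$$

Fix $x'$. By Lemma 1(1), every tuple of the telescope $(x:\Delta,\ r:\mathit{Prf}\,(x\sim x'))$ is equal to $(g\,x',r_{x'})$. Hence

$$F\approx F'\ \Leftrightarrow\ \forall x'.\ F\,(g\,x')\sim_{g\,x',\,x',\,r_{x'}}F'\,x'\ \Leftrightarrow\ \forall x'.\ \Phi\,F\,x'=F'\,x'\ \Leftrightarrow\ \Phi\,F=F',$$

where the last step is Lemma 1(2). The map in the other direction is symmetric. In the second case, every $x:\Delta$ is equal to $g\,x'$, because both are tuples of proofs. The same computation then applies. ∎

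Let $\mathbb S$ be plain, and let $I$ and $J$ be the composites of two chains from $\mathbb S$ to $\mathbb U$. For a type $A$ we define a telescope $R(A)[y,y']$ over $y:I(A)$ and $y':J(A)$. For an object $t$ we define a tuple $R(t)$.

$$
\begin{aligned}
R(\mathit{Set})[a,a']&:=\mathrm{Cor}(I(\mathit{El}\,a),J(\mathit{El}\,a))\\
R(\mathit{El}\,t)[y,y']&:=\mathit{Prf}\,(R(t)_1\,y\,y')\\
R(\mathit{Prf}\,t)[y,y']&:=\text{the empty telescope}\\
R(\Pi(x:A).\,B)[F,F']&:=\Pi(x:I(A))(x':J(A))(r_x:R(A)[x,x']).\ R(B)[F\,x,F'\,x']\\
R(x)&:=r_x\\
R(t\,u)&:=R(t)\ I(u)\ J(u)\ R(u)\\
R(\lambda(x:A).\,t)&:=\lambda(x:I(A))(x':J(A))(r_x:R(A)[x,x']).\ R(t)
\end{aligned}
$$

In the first line, the tuples $a$ and $a'$ are the images of the variable $a$ under $I$ and $J$. The length of $R(t)$ depends only on the class of $t$, and is zero for a proof.

For each constant $c:A$, we need a tuple $R(c):R(A)[I(c),J(c)]$. We now give these tuples for the prelude.

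- For $o$, we relate $p$ and $p'$ when $p_1\Leftrightarrow p'_1$. Each of the two maps completes the first component as in Lemma 3(4). This is a correspondence, by PE and Lemma 1(1).
- For $\rightsquigarrow_d$, Lemma 3(1) gives $I(\mathit{El}\,(a\rightsquigarrow_d b))\equiv\Pi(x:I(\mathit{El}\,a)).\ I(\mathit{El}\,(b\,x))$, and likewise for $J$. The arguments of $R(\rightsquigarrow_d)$ are the hypotheses of Lemma 4, and we return the correspondence of that lemma.
- For $\pi$, we receive a proof of $a_1\Leftrightarrow a'_1$. By Lemma 3(3), it gives maps in both directions between $I(\mathit{Prf}\,a)$ and $J(\mathit{Prf}\,a)$. We use the second case of Lemma 4.
- For $\forall$, we must prove $I(\forall\,a\,b)_1\Leftrightarrow J(\forall\,a\,b)_1$. By Lemma 3, the types of proofs of the two sides are $\Pi x.\ \mathit{Prf}\,(b_1\,x)$ and $\Pi x'.\ \mathit{Prf}\,(b'_1\,x')$. We are given $b_1\,x\Leftrightarrow b'_1\,x'$ whenever $x\sim x'$. We conclude with $x\sim f\,x$ and $g\,x'\sim x'$.
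- For $\Rightarrow_d$, we argue as for $\forall$, with the maps used for $\pi$.

**Proposition 2 (Abstraction).** *Suppose that every user constant $c:A$ of $\mathbb S$ has a tuple $R(c):R(A)[I(c),J(c)]$. Then, for every closed object $t:A$ of $\mathbb S$, we have $R(t):R(A)[I(t),J(t)]$ in $\mathbb U$.*

*Proof.* By induction on objects and types, and Lemma 3(1), we have

$$R(t[x\leftarrow u])\equiv R(t)[x\leftarrow I(u),\ x'\leftarrow J(u),\ r_x\leftarrow R(u)].$$

It follows that $R$ sends β-steps to conversions. It also respects the four rewrite rules. For the two rules on $\mathit{El}$, the type $\mathit{Prf}\,(F\approx F')$ of Lemma 4 reduces to the image of the right-hand side. For the two rules on $\mathit{Prf}$, both images are empty. By confluence and preservation of typing, $R$ preserves conversion between well-typed terms.

We translate a context by replacing each $x:A$ with $x:I(A),\ x':J(A),\ r_x:R(A)[x,x']$. By induction on derivations, in the translated context, $R(A)[y,y']$ is a telescope for each type $A$, and $R(t):R(A)[I(t),J(t)]$ for each object $t:A$. Variables and constants hold by construction. The type $\mathit{El}\,t$ uses the induction hypothesis on $t:\mathit{Set}$. Products, abstractions and applications use the corresponding rules for telescopes, together with (1) and the substitution property. The conversion rule uses the previous paragraph. ∎

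### 3.3 The Composition Theorem

**Theorem 1 (Composition).** *Let $\mathbb S$ be plain and let $\mathbb U$ be extensional. If $\mathbb S=\mathbb T_0\preceq\dots\preceq\mathbb T_k=\mathbb U$ for some $k\ge0$, then $\mathbb S\preceq\mathbb U$. The theories $\mathbb T_1,\dots,\mathbb T_k$ need not be plain.*

*Proof.* Let $J$ be the composite of the chain. We define the parameters $I(c)$ and the tuples $R(c)$ along the list of user constants of $\mathbb S$. At each stage, $I$ is an interpretation of the theory formed by the earlier constants, and Proposition 2 applies to that theory.

- *Case $c:\mathit{Set}$.* The telescope $J(\mathit{El}\,c)$ is a subset $(x:\mathit{El}\,A,\ h_1:\mathit{Prf}\,P_1,\dots,h_n:\mathit{Prf}\,P_n)$. We take

  $$c^*:=A,\qquad c^+:=\lambda x.\ \forall(q:o).\ (\forall h_1\dots h_n.\ q)\Rightarrow q.$$

  Proofs $h_1,\dots,h_n$ give a proof of $c^+\,x$. Conversely, from a proof $w$ of $c^+\,x$, we build proofs $k_1,\dots,k_n$ in turn. To obtain $k_i$, we instantiate $w$ with $q:=P_i[k_1,\dots,k_{i-1}]$. Given $h_1,\dots,h_n$, Lemma 1(1) gives $(h_1,\dots,h_{i-1})=(k_1,\dots,k_{i-1})$, so $h_i$ yields a proof of $q$.

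  We thus have maps in both directions between $I(\mathit{El}\,c)$ and $J(\mathit{El}\,c)$ that preserve the first component. With equality of first components as the relation, they form a correspondence $R(c)$, by Lemma 1(1).

- *Case $c:\mathit{El}\,A$.* Proposition 2, applied to $A:\mathit{Set}$, gives a correspondence $(\sim,f,g)$ between $I(\mathit{El}\,A)$ and $J(\mathit{El}\,A)$. We take $I(c):=g\,J(c)$, and for $R(c)$ a proof of $g\,J(c)\sim J(c)$.

- *Case $c:\mathit{Prf}\,P$.* Proposition 2, applied to $P:\mathit{El}\,o$, gives $P^*\Leftrightarrow J(P)_1$. Since $J(c)_1$ proves $J(P)_1$, we obtain a proof of $P^*$. We take it for both parameters. The tuple $R(c)$ is empty.

- *Case of an axiom of FE.* Proposition 1 gives the parameters, and $R(c)$ is empty.

There are no user-defined rewrite rules to check. ∎

## 4 Models of Plain Theories

In this section, we build set-theoretic models in which each of the three principles can fail. Proofs denote untyped λ-terms, as in [6, 12]. The denotation is a partial function directed by classes, in the style of Miquel and Werner [10]. To avoid a large cardinal, we bound the families of sorts, using a form of Howard's majorizability [8].

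### 4.1 Frames and Denotations

**Definition 4 (Frame).** A *frame* consists of the following data.

1. A set $\Lambda$, which is either a singleton or the set $\Lambda_\beta$ of closed untyped λ-terms over uncountably many constants, modulo β.
2. A set $O$, partitioned into *true* and *false* elements, with a chosen element of each kind.
3. A map $s:O\to O$ that preserves truth and falsity.
4. A set of families of sets, called the *tagged* families.

The set $\Lambda_\beta$ is uncountable, since distinct constants are not β-equal. For $p\in O$, we put $|p|:=\Lambda$ if $p$ is true, and $|p|:=\emptyset$ otherwise. For a family $F$ with domain $X$, we put

$$\mathrm{Prod}(F):=\Big(\prod_{e\in X}F(e)\Big)\times T,$$

where $T=\{0,1\}$ if $F$ is tagged, and $T=\{0\}$ otherwise.

Choose an infinite ordinal $\alpha$ with $O,\Lambda\in V_\alpha$. Let $\mathcal V_n:=V_{\alpha+\omega\cdot n}$ and $\mathcal V:=\bigcup_n\mathcal V_n$. If the domain and all the values of $F$ belong to $\mathcal V_n$, then $\mathrm{Prod}(F)\in\mathcal V_{n+1}$.

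**Bounds.** The values of types of class $\mathit{Set}$ may have *bounds*, taken in the full type hierarchy over $\mathbb N$. At the type $\mathit{Set}$, a bound of $X$ is a number $n$ with $X\in\mathcal V_n$. At a type $\Pi(x:A).\,B$ of class $\mathit{Set}$, a bound of a pair $(f,i)$ is:

- a function that sends each bound of each $e\in\mathrm{dom}\,f$ to a bound of $f(e)$, if $A$ has class $\mathit{Set}$;
- a common bound of all the $f(e)$, otherwise.

This notion inspects only the products of class $\mathit{Set}$ and the classes of their domains. It is therefore unchanged by substitution and reduction in the type.

**Types.** We regard the user constants of a plain theory as variables at the start of the context. Given values $\rho$ for the variables, we put

$$[\![\mathit{Set}]\!]_\rho:=\mathcal V,\qquad[\![\mathit{El}\,t]\!]_\rho:=[\![t]\!]_\rho,\qquad[\![\mathit{Prf}\,t]\!]_\rho:=|[\![t]\!]_\rho|.$$

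For $\Pi(x:A).\,B$, let $F(e):=[\![B]\!]_{\rho,x\mapsto e}$ for $e\in[\![A]\!]_\rho$. According to its class, the product denotes:

- for $\mathit{El}$, the set $\mathrm{Prod}(F)$;
- for $\mathit{Set}$, the set of elements of $\mathrm{Prod}(F)$ that have a bound;
- for $\mathit{Prf}$, the set $\Lambda$ if every $F(e)$ is nonempty, and $\emptyset$ otherwise.

Every type of class $\mathit{Prf}$ thus denotes $\Lambda$ or $\emptyset$.

**Objects.** A proof is turned into an untyped λ-term by erasing type annotations, abstractions over non-proofs, and arguments that are not proofs. It denotes the value of this term in $\Lambda$ under $\rho$. For the other objects, we put

$$[\![x]\!]_\rho:=\rho(x),\qquad[\![\lambda(x:A).\,t]\!]_\rho:=\big(e\in[\![A]\!]_\rho\mapsto[\![t]\!]_{\rho,x\mapsto e},\ 0\big),\qquad[\![t\,u]\!]_\rho:=f([\![u]\!]_\rho)\ \text{ if }[\![t]\!]_\rho=(f,i).$$

The constant $o$ denotes $O$. The four binary constants denote curried functions with tags $0$, on the domains prescribed by their types. On arguments $a$ and $(F,i)$:

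- $\rightsquigarrow_d$ and $\pi$ return $\mathrm{Prod}(F)$;
- $\forall$ returns the chosen true element if every $F(e)$ is true, and the chosen false element otherwise;
- $\Rightarrow_d$ returns $s(q)$ if $a$ is true and $F$ is constant with value $q$, and behaves like $\forall$ otherwise.

A denotation is undefined when one of the operations it requires is undefined. A *valuation* of a context gives each variable a value in the denotation of its type. A *model* of a plain theory is a frame together with a valuation of the user constants.

### 4.2 Soundness

**Proposition 3 (Soundness).** *Let $\rho$ be a valuation of $\Gamma$. If $\Gamma\vdash A:\mathtt{TYPE}$, then $[\![A]\!]_\rho$ is defined. If moreover $\Gamma\vdash t:A$, then $[\![t]\!]_\rho$ is defined and belongs to $[\![A]\!]_\rho$.*

*Proof.* By induction on terms, $[\![t[x\leftarrow u]]\!]_\rho=[\![t]\!]_{\rho,x\mapsto[\![u]\!]_\rho}$ whenever the right-hand side is defined and $u$ has the class of $x$.

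Next, if a well-typed term has a denotation, then each of its reducts has the same denotation.

- A step inside a proof either disappears under erasure or becomes a β-step.
- Any other β-step is covered by the substitution property.
- For a rule on $\mathit{El}$ with $[\![b]\!]_\rho=(F,i)$, both sides denote $\mathrm{Prod}(F)$.
- For a rule on $\mathit{Prf}$, both sides denote $\Lambda$ if every $F(e)$ is true, and $\emptyset$ otherwise. Here we use that $s$ preserves truth and falsity.

By confluence, two convertible well-typed terms that both have a denotation have the same one.

We now proceed by induction on derivations. For an object $t$ of class $\mathit{Set}$, we also construct a function $b_t$, independent of $\rho$, with the following property: if $\mu$ lists bounds for the values of the variables of class $\mathit{Set}$, then $b_t(\mu)$ bounds $[\![t]\!]_\rho$. Such a $\mu$ exists for every valuation.

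- *Variables and constants.* A variable $x$ has the bound $\mu(x)$. The constants $o$, $\rightsquigarrow_d$ and $\pi$ have the bounds $0$, $m\mapsto n\mapsto\max(m,n)+1$ and $n\mapsto n+1$. Membership holds by definition.
- *Formation of types.* The induction hypotheses show that the denotation is defined.
- *Abstraction $\lambda(x:A).\,t$.* For a proof, the induction hypothesis shows that every $F(e)$ is nonempty, so the product denotes $\Lambda$. Otherwise, it gives an element of $\mathrm{Prod}(F)$. In class $\mathit{Set}$, this element has the bound $m\mapsto b_t(\mu,m)$ if $x$ has class $\mathit{Set}$, and the bound $b_t(\mu)$ if not.
- *Application $t\,u$.* For a proof, the product is nonempty, so $F([\![u]\!]_\rho)=\Lambda$. Otherwise, the value lies in $F([\![u]\!]_\rho)$ by the definition of $\mathrm{Prod}$. We conclude by substitution. In class $\mathit{Set}$, a bound is $b_t(\mu)(b_u(\mu))$ if $u$ has class $\mathit{Set}$, and $b_t(\mu)$ if not.
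- *Conversion.* Both types have a denotation by the induction hypotheses, so they have the same one. ∎

A sentence provable in a plain theory is therefore true in all its models. The connectives and quantifiers have their classical truth conditions, and $\bot$ is false. Leibniz equality is true exactly of identical values, since every function into $O$ is available as a predicate. Hence:

- PI is true if and only if $\Lambda$ is a singleton;
- PE is true if and only if $O$ has two elements;
- FE holds if no family is tagged.

## 5 The Interpretability Relation

In this section, we encode directed graphs by theories and deduce the classification. We then return to natural numbers and integers.

### 5.1 Encoding of Graphs

**Intuition.** An interpretation repeats each hypothesis. If either extensionality principle is missing, a sentence can detect the number of repetitions. We then get sequences of sentences on which the interpretation doubles the index. What a theory asserts and what it demands of a target become separate conditions, which we can choose independently.

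**Formal definition.** We call $\emptyset$, $\{\mathrm{PI}\}$, $\{\mathrm{PI},\mathrm{FE}\}$ and $\{\mathrm{PI},\mathrm{PE}\}$ the four *bases*. We write $\mathcal B+\varphi$ for the prelude with the principles of $\mathcal B$ and the sentence $\varphi$ as axioms. Both parameters of the axiom $\varphi$ have type $\mathit{Prf}\,\varphi^*$. By Proposition 1, for a base $\mathcal B$ we therefore have

$$\mathcal B+\varphi\ \preceq\ \mathcal B+\psi\quad\text{if and only if}\quad\mathcal B+\psi\text{ proves }\varphi^*.\tag{3}$$

**Definition 5 (Doubling system).** A *doubling system* over a base $\mathcal B$ consists of sentences $\chi_n$ and $\theta^i_n$, for $n\ge1$ and $i\ge0$, such that:

1. $\mathcal B$ proves $\chi_n^*\Leftrightarrow\chi_{2n}$, $(\theta^i_n)^*\Leftrightarrow\theta^i_{2n}$ and $\chi_4\Rightarrow\chi_8$;
2. for every finite $N\subset\mathbb N$, there is a model of $\mathcal B$ in which $\chi_4$ is true, $\chi_2$ is false, and $\theta^i_2$ is true exactly when $i\in N$.

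**Proposition 4.** *There is a doubling system over each of $\emptyset$, $\{\mathrm{PI}\}$ and $\{\mathrm{PI},\mathrm{FE}\}$.*

*Proof.* Let $p^{(0)}:=p$ and $p^{(n+1)}:=p\Rightarrow p^{(n)}$. For $n\ge1$, we define

$$\delta_n:=\exists(p:o).\ p^{(n)}=p.$$

By congruence, $\delta_n$ implies $\delta_m$ whenever $n$ divides $m$. By (2) and Lemma 2, $\delta_n^*$ is equivalent to

$$\exists(p:o)(w:p\Rightarrow p).\ \ (p^{(2n)},\lambda h.\,h)=(p,w).$$

This implies $\delta_{2n}$. Conversely, from $p^{(2n)}=p$ we get $(p^{(2n)},\lambda h.\,h)=(p,\lambda h.\,h)$, by congruence for the map $z\mapsto(z,\lambda(h:z).\,h)$. Hence the prelude proves $\delta_n^*\Leftrightarrow\delta_{2n}$.

Let $L$ be a nonempty finite set of positive integers. Consider the frame in which $\Lambda$ is a singleton and no family is tagged. Its set $O$ has one false element, and its true elements form disjoint cycles of $s$, one of each length in $L$. Both PI and FE hold. If $p$ is false, then $p^{(n)}$ is true, so it differs from $p$. If $p$ is true, then $p^{(n)}$ denotes $s^n(p)$. Thus $\delta_n$ is true if and only if some member of $L$ divides $n$.

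Let $q_0,q_1,\dots$ be the odd primes. We take $\chi_n:=\delta_n$ and $\theta^i_n:=\delta_{nq_i}$. The model for $N$ is given by $L:=\{4\}\cup\{q_i\mid i\in N\}$. ∎

**Proposition 5.** *There is a doubling system over $\{\mathrm{PI},\mathrm{PE}\}$.*

*Proof.* For a variable $p:\mathit{El}\,o$, we define the sorts $K_0:=o$ and $K_{n+1}:=\pi\,p\,(\lambda h.\,K_n)$. We write $f\,h^j$ for $f$ applied to $j$ copies of $h$. For $0\le m<n$, let

$$\varepsilon_{m,n}:=\forall(p:o)(h:p)(f,g:K_n).\ \ f\,h^{n-m}=g\,h^{n-m}\Rightarrow f=g.$$

We compute $\varepsilon_{m,n}^*$. By (2), $K_n^*$ is the sort $K_{2n}$ built on $p^*$. By Lemmas 1 and 2, each equality becomes an equality of first components. The witnesses $p^+$, $f^+$ and $g^+$ then no longer occur. They always exist, since $K_n^+\,f\equiv\forall\bar h.\ f\,\bar h\Rightarrow f\,\bar h$. Finally, PI identifies $h^+$ with $h^*$. Hence PI proves $\varepsilon_{m,n}^*\Leftrightarrow\varepsilon_{2m,2n}$.

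Moreover, $\varepsilon_{0,8}$ implies $\varepsilon_{0,4}$. Indeed, let $f,g:K_4$ satisfy $f\,h^4=g\,h^4$. Then $\varepsilon_{0,8}$ gives $\lambda h_1\dots h_4.\,f=\lambda h_1\dots h_4.\,g$, and we apply both sides to $h^4$. The first condition of Definition 5 therefore holds for

$$\chi_n:=\neg\varepsilon_{0,n},\qquad\theta^i_n:=\neg\varepsilon_{(i+2)n,\,(i+3)n}.$$

Given $N$, let $L:=\{4\}\cup\{2i+6\mid i\in N\}$. We take a singleton $\Lambda$, a two-element set $O$, and the identity for $s$. We define $Y_0:=O$ and $Y_j:=Y_{j-1}^{\Lambda}\times T_j$, where $T_j=\{0,1\}$ if $j\in L$, and $T_j=\{0\}$ otherwise. These finite sets have increasing ranks, so they are distinct. We tag exactly the families with domain $\Lambda$ and value $Y_{j-1}$, for $j\in L$.

In this frame PI and PE hold, and $K_j$ denotes $Y_j$ when $p$ is true. Application to $h$ is a surjection $Y_j\to Y_{j-1}$, which is injective exactly when $j\notin L$. So $\varepsilon_{m,n}$ is false if and only if some $j\in L$ satisfies $m<j\le n$. This gives the second condition. ∎

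### 5.2 Universality and Classification

**Theorem 2 (Universality).** *Let $\mathcal B$ be one of the four bases, and let $(V,\to)$ be a countable directed graph, with loops allowed. There are distinct sentences $\varphi_v$, for $v\in V$, such that each theory $\mathcal B+\varphi_v$ is consistent and, for all $u,v\in V$,*

$$\mathcal B+\varphi_u\ \preceq\ \mathcal B+\varphi_v\quad\text{if and only if}\quad u\to v.$$

*Proof.* We may assume $V\subseteq\mathbb N$. We define the finite sets

$$M_u:=\{2u+1\}\cup\{2v\mid v<u,\ u\to v\},\qquad N_v:=\{2v\}\cup\{2u+1\mid u\le v,\ u\to v\}.$$

The set $M_u\cap N_v$ contains an even number exactly when $v<u$ and $u\to v$. It contains an odd number exactly when $u\le v$ and $u\to v$. It is therefore nonempty if and only if $u\to v$.

We take a doubling system from Proposition 4 or 5, and we put

$$\varphi_v:=\chi_4\ \wedge\ \Big(\chi_2\vee\bigwedge_{i\in N_v}\theta^i_2\Big)\ \wedge\ \Big(\chi_2\Rightarrow\chi_1\vee\bigvee_{i\in M_v}\theta^i_1\Big).$$

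These sentences are distinct, since the sets $N_v$ are. The model associated with $N_v$ satisfies $\varphi_v$, so $\mathcal B+\varphi_v$ is consistent. By Lemma 2, $\mathcal B$ proves

$$\varphi_u^*\ \Leftrightarrow\ \chi_8\ \wedge\ \Big(\chi_4\vee\bigwedge_{i\in N_u}\theta^i_4\Big)\ \wedge\ \Big(\chi_4\Rightarrow\chi_2\vee\bigvee_{i\in M_u}\theta^i_2\Big).$$

The theory $\mathcal B+\varphi_v$ proves $\chi_4$, hence $\chi_8$. In this theory, $\varphi_u^*$ is thus equivalent to

$$\chi_2\vee\bigvee_{i\in M_u}\theta^i_2.$$

If $M_u$ meets $N_v$, this sentence follows from the second conjunct of $\varphi_v$. Otherwise, it is false in the model associated with $N_v$. We conclude with (3). ∎

For the first three bases, the $\varphi_v$ are ordinary sentences of higher-order logic. They all follow from PE, since PE proves every $\delta_n$.

**Theorem 3 (Classification).** *Let $\mathcal B\subseteq\{\mathrm{PI},\mathrm{FE},\mathrm{PE}\}$, and consider $\preceq$ on the plain theories that prove $\mathcal B$.*

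1. *If $\mathcal B=\{\mathrm{PI},\mathrm{FE},\mathrm{PE}\}$, it is a preorder.*
2. *If $\mathcal B=\{\mathrm{FE},\mathrm{PE}\}$, it is transitive but not reflexive. We have $\mathbb T\preceq\mathbb T$ if and only if $\mathbb T$ proves PI.*
3. *In the six other cases, every countable directed graph is isomorphic to its restriction to some set of consistent theories.*

*Proof.* Item 1 is Theorem 1 with $k=0$ and $k=2$.

For item 2, suppose $\mathbb S\preceq\mathbb T\preceq\mathbb U$. By Corollary 1, $\mathbb U$ proves PI. It is therefore extensional, and Theorem 1 gives $\mathbb S\preceq\mathbb U$. The criterion for $\mathbb T\preceq\mathbb T$ follows from Corollary 1 and item 1. Finally, consider the frame with $\Lambda=\Lambda_\beta$, a two-element set $O$ and no tagged family. It satisfies FE and PE but not PI. So the prelude with FE and PE has no interpretation in itself.

For item 3, $\mathcal B$ is included in $\{\mathrm{PI},\mathrm{FE}\}$ or in $\{\mathrm{PI},\mathrm{PE}\}$. We apply Theorem 2 to that base. ∎

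### 5.3 Examples

#### 5.3.1 Two Interpretations That Do Not Compose

Let $\mathbb D_n$ be the prelude with the single axiom $\delta_n$. The frame with one cycle of length $n$ shows that $\mathbb D_n$ proves $\delta_m$ only if $n$ divides $m$. By (3), we have $\mathbb D_m\preceq\mathbb D_n$ exactly when $n$ divides $2m$. In particular,

$$\mathbb D_1\preceq\mathbb D_2\preceq\mathbb D_4\qquad\text{but}\qquad\mathbb D_1\not\preceq\mathbb D_4.$$

#### 5.3.2 Natural Numbers and Integers

The theory $\mathbb T_n$ of [15] has a sort $\mathsf{nat}$, constants $0$ and $\mathsf{succ}$, a reflexive and transitive relation $\geq$ with $\mathsf{succ}\,x\geq x$, and an axiom $\mathsf{rec}$ stating

$$\forall(P:\mathsf{nat}\rightsquigarrow o).\ P\,0\Rightarrow(\forall x.\ P\,x\Rightarrow P\,(\mathsf{succ}\,x))\Rightarrow\forall x.\ P\,x.$$

The theory $\mathbb T_i$ of [15] has a sort $\mathsf{int}$ with zero, successor, predecessor and order. Its axioms are statements of higher-order logic that are true in $\mathbb Z$. The next argument follows the idea of Geuvers [6], with the witnesses added by the interpretation as the elements that induction cannot reach.

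**Theorem 4 (Natural numbers).** *Let $\mathbb T$ be a plain theory that has a model with $\Lambda=\Lambda_\beta$. There is no chain of one or more interpretations from $\mathbb T_n$ to $\mathbb T$. This applies to $\mathbb T=\mathbb T_n$ and to $\mathbb T=\mathbb T_i$, even after adding FE, PE and excluded middle to $\mathbb T$.*

*Proof.* Let $J$ be the composite of such a chain, and let $\Delta:=J(\mathit{El}\,\mathsf{nat})$. By Lemma 3(4), every predicate on $\Delta$ is the first component of a tuple of $J(\mathit{El}\,\mathsf{nat}\to\mathit{El}\,o)$. By Lemma 3(1) and 3(3), the term $J(\mathsf{rec})_1$ then gives a proof in $\mathbb T$ of

$$\forall(P:\Delta\rightsquigarrow o).\ P\,J(0)\Rightarrow\big(\forall\bar x.\ P\,\bar x\Rightarrow P\,(J(\mathsf{succ})\,\bar x)\big)\Rightarrow\forall\bar x.\ P\,\bar x.$$

Let $D$ be the set of valuations of $\Delta$ in the model. The tuple $J(0)$ denotes a point $d\in D$, and $J(\mathsf{succ})$ induces a map $D\to D$. We take for $P$ the characteristic function of the orbit of $d$. It follows that $D$ is this orbit, so $D$ is countable.

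On the other hand, $\Delta$ is a subset of length at least two, so its last type is of the form $\mathit{Prf}\,Q$. At $d$ this type is nonempty, and hence denotes $\Lambda_\beta$. Varying the last component of $d$ gives uncountably many points of $D$, a contradiction.

For the last claim, we take the frame with $\Lambda_\beta$, a two-element set $O$ and no tagged family. We give the sorts the values $\mathbb N$ and $\mathbb Z$, with their usual operations. All the listed axioms are true, so their constants can take any value in $\Lambda_\beta$. ∎

#### 5.3.3 Theories with No Consistent Target

The same frame shows that the plain theory with axioms PE and $\neg\mathrm{PI}$ is consistent. By Proposition 1 and Lemma 2, any theory that interprets it proves both PI and $\neg\mathrm{PI}$. So consistent additions to the target do not always suffice to obtain an interpretation.

Polymorphism gives a second example. Add PI, FE, PE and a constant $\mathsf{pick}:\Pi(a:\mathit{Set}).\,\mathit{El}\,a$ to the prelude. The construction of Section 4 still works if we remove $\emptyset$ from $\mathcal V$, since products of nonempty sets are nonempty. With a singleton $\Lambda$, a two-element set $O$, no tagged family and a choice function for $\mathsf{pick}$, it shows that this theory is consistent. In any target, however, $\mathsf{pick}^+\,o\,(\lambda z.\,\bot)$ proves $\bot$. This extensional theory has no interpretation in itself, so the plainness hypothesis cannot simply be dropped from Theorem 3(1).

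## 6 Conclusion

We have determined which combinations of PI, FE and PE make interpretability a preorder on plain theories. Transitivity holds when both extensionality principles are required, and reflexivity when proof irrelevance is required as well. If either extensionality principle is left out, every countable directed graph occurs.

**Practical application.** The proof of Theorem 1 is effective. From the parameters of a chain with a plain source and an extensional target, it computes the parameters of a single interpretation. Each variable of a transferred statement then carries one witness, where a chain of length $k$ produces $2^k-1$. Corollary 1 gives a necessary condition to check before looking for parameters: a source that proves PE needs a target that proves PI.

**Theoretical application.** The models of Section 4 can rule out all choices of parameters at once, as in Theorem 4. Two questions remain open. The first is whether transitivity with an extensional target extends to sources with polymorphic constants or user-defined rewrite rules. The second is whether universality over $\{\mathrm{PI},\mathrm{PE}\}$ holds with η-conversion, which the tagged models of Proposition 5 do not validate.
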